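# Quantum learning: an elementary proof of the optimal risk for qubit classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantum classification we receive $n$ labelled systems, each prepared in one of two unknown states, and use them to design a measurement which labels future systems. Guţă and Kotłowski showed that for qubits the error probability of the best design exceeds that of the Helstrom measurement by a term of order $n^{-1}$, and they found the local minimax constant. Their proof rests on quantum local asymptotic normality.

Here we derive the same theorem from two short inequalities which hold at every sample size. The lower bound comes from expanding a square and applying the divergence theorem on a disc. It is attained by reading one collective spin component with a Gaussian pointer and then measuring a second component sharply. No limit model, central limit theorem or representation theory is needed, and pure and maximally mixed states are covered by the same argument.

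## 1. Introduction

A classifier is a rule for labelling new objects, learned from examples whose labels are known. When the objects are quantum systems, the rule is a measurement, and learning it requires another measurement on the examples. If the two possible states $\rho$ and $\sigma$ were known, the best rule would be the Helstrom measurement [1]. The additional error probability incurred by having to learn them is called the *excess risk*.

Guţă and Kotłowski [2, Theorem 5.1] determined the asymptotics of the local minimax excess risk for qubits. Their argument has three substantial ingredients. The first is strong local asymptotic normality (LAN), which provides channels between the training set and a Gaussian model and is proved by decomposing the qubits into irreducible representations of $SU(2)$ [3]. The second is a lemma transferring minimax risks through these channels, for whose proof they refer to [3]. The third is the solution of the Gaussian estimation problem [4].

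In this paper we obtain the optimal risk, and a classifier attaining it, without any of the three. We keep the observation of [2] that the quantity to be learned is a two dimensional component of a Bloch vector. Viewed as a complex number, this component is proportional to the mean of a non-selfadjoint collective spin operator $W=A+iB$, and the optimal risk is governed by the single number

$$
\langle WW^*\rangle-|\langle W\rangle|^2=\operatorname{Var}A+\operatorname{Var}B-i\langle[A,B]\rangle .
$$

For the lower bound we tilt the training set by $e^{zW^*}$. This operator acts on each qubit separately, so the tilted state is again a training set. For the upper bound we measure $A$ approximately and then $B$ exactly. The first measurement merely rotates the spins by a random angle, so its effect on the second can be written down explicitly. The only probabilistic result we quote for the main theorem is Hoeffding's inequality.

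*Related work.* Bayesian versions of the problem with invariant priors have been treated by group theoretic methods [5, 6, 7]. For general estimation problems, Gill and Guţă [8] obtain lower bounds by combining the Holevo bound, a convex dual of it and the van Trees inequality. Attainability of the Holevo bound has been established through LAN [9, 10] and, under regularity conditions, through random purification channels [11]. We use none of these results.

Our two inequalities are built from older ideas. The tilted family is Belavkin's canonical family [12], and the square we expand is the one behind the complex Cramér–Rao inequality of Yuen and Lax [13] and of [12]. Controlling the bias by a differential inequality is the method of Hodges and Lehmann [14], used in several dimensions by Stein [15]. The pointer is von Neumann's [16], and its use for joint measurements goes back to Arthurs and Kelly [17]. Pointers coupled to collective spins are studied, for instance, in [18]. Closest to our measurement is Tsang's proposal [19] to approach the Holevo bound by coupling collective observables to bosonic ancillas, which is analysed in the central limit approximation. Localising the state with a small part of the sample is standard [20, 3]. What we add is the finite sample form of the two bounds, and the observation that together they prove the whole theorem.

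Section 2 sets up the problem and Section 3 proves the two inequalities. In Section 4 we express the loss and the relevant moments in terms of Bloch vectors. Section 5 derives the matching bounds, which are collected in Theorem 5.1. Section 5.1 checks that the particular measurement described in [2] attains the same constant. We end with a few remarks.

## 2. Quantum learning

### 2.1. The classification problem

Let

$$
\rho=\tfrac12(\mathbf 1+\mathbf r\cdot\boldsymbol\sigma),\qquad \sigma=\tfrac12(\mathbf 1+\mathbf s\cdot\boldsymbol\sigma)
$$

be qubit states with known prior probabilities $\pi_0,\pi_1>0$. The unknown parameter $\theta=(\mathbf r,\mathbf s)$ ranges over the product of two closed unit balls. The training set is in the state

$$
\tau_\theta=\rho^{\otimes n_0}\otimes\sigma^{\otimes n_1},\qquad n_0+n_1=n,\qquad n_i=\pi_i n+O(1),
$$

where the $O(1)$ allows for rounding.

A *classifier* $\widehat M_n$ is an arbitrary measurement on the training set whose outcome is an operator $0\le\widehat P\le\mathbf 1$ on $\mathbb C^2$. A new qubit is then labelled by measuring $(\widehat P,\mathbf 1-\widehat P)$. Let $P_\theta$ be the Helstrom projection, onto the positive eigenspace of $\pi_0\rho-\pi_1\sigma$. The excess risk is

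$$
R_\theta(\widehat M_n)=\mathbb E_\theta\operatorname{Tr}\big[(\pi_0\rho-\pi_1\sigma)(P_\theta-\widehat P)\big].\tag{1}
$$

We call the trace in (1) the *loss*. It is a difference of error probabilities and lies in $[0,1]$. We put

$$
\mathbf d=\pi_0\mathbf r-\pi_1\mathbf s,\qquad \mathbf m=\pi_0\mathbf r+\pi_1\mathbf s,\qquad \mathbf p=\mathbf d/\|\mathbf d\|.
$$

The eigenvalues of $\pi_0\rho-\pi_1\sigma$ are $\frac12(\pi_0-\pi_1\pm\|\mathbf d\|)$. As in [2], we consider parameters with

$$
\|\mathbf d\|>|\pi_0-\pi_1|,\tag{2}
$$

for which $P_\theta$ has rank one and Bloch vector $\mathbf p$.

### 2.2. Local minimax optimality

Fix $\theta_0=(\mathbf r_0,\mathbf s_0)$ satisfying (2), with associated vectors $\mathbf d_0,\mathbf m_0,\mathbf p_0$. Let $\delta_n$ be any sequence such that

$$
\delta_n\to0,\qquad \sqrt n\,\delta_n\to\infty .
$$

The choice made in [2] is $\delta_n=n^{-1/2+\epsilon}$.

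**Definition 2.1.** The local maximum risk and the local minimax risk at $\theta_0$ are

$$
R^{(l)}_{max}(\widehat M_n;\theta_0)=\sup_{\|\theta-\theta_0\|\le\delta_n}nR_\theta(\widehat M_n),\qquad
R^{(l)}_{minmax}(\theta_0)=\limsup_{n\to\infty}\,\inf_{\widehat M_n}R^{(l)}_{max}(\widehat M_n;\theta_0).
$$

A sequence of classifiers is *locally asymptotically minimax* at $\theta_0$ if the upper limit of its local maximum risk equals $R^{(l)}_{minmax}(\theta_0)$.

## 3. Estimating a complex mean

This section contains a lower and an upper bound for the error in estimating the mean of a non-selfadjoint operator. We write $\langle\cdot\rangle$ for the expectation in the state under consideration.

### 3.1. A lower bound for arbitrary measurements

Let $\omega$ be a state and $W$ an operator on a finite dimensional space. For $z\in\mathbb C$ define

$$
\omega_z=\frac{e^{zW^*}\omega\, e^{\bar zW}}{\operatorname{Tr}[e^{zW^*}\omega\, e^{\bar zW}]},\qquad
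w(z)=\langle W\rangle,\qquad V(z)=\langle(W-w)(W-w)^*\rangle,
$$

with expectations taken in $\omega_z$.

**Lemma 3.1.** *For every measurement with a bounded complex outcome $\zeta$, and every $h>0$,*

$$
\max_{|z|\le h}\big(\mathbb E_z|\zeta-w(z)|^2\big)^{1/2}\ \ge\ \min_{|z|\le h}V(z)^{1/2}-\frac1h .
$$

*Proof.* Let $M$ be the POVM of $\zeta$, let $T=\int\zeta\,M(d\zeta)$, and let $b(z)=\langle T\rangle-w(z)$ be the bias. Write $z=x+iy$ and $\partial=\frac12(\partial_x-i\partial_y)$. Then $\partial\omega_z=(W-w)^*\omega_z$. Since $W-w$ has mean zero, every fixed operator $F$ satisfies

$$
\partial\langle F\rangle=\langle(F-w)(W-w)^*\rangle .
$$

Taking $F=W$ gives $\partial w=V$, and taking $F=T$ then gives $\langle(T-w)(W-w)^*\rangle=V+\partial b$. We now write $\zeta-W=(\zeta-w)-(W-w)$ and expand:

$$
0\le\Big\langle\int(\zeta-W)\,M(d\zeta)\,(\zeta-W)^*\Big\rangle
=\mathbb E_z|\zeta-w|^2-2\operatorname{Re}(V+\partial b)+V .
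$$

If $b$ is regarded as a smooth vector field on the plane, then $2\operatorname{Re}\partial b=\operatorname{div}b$. Hence

$$
\mathbb E_z|\zeta-w|^2\ge V+\operatorname{div}b .\tag{3}
$$

Let $S$ be the left side of the inequality in the lemma. On the disc $|z|\le h$ we have $|b|\le S$. By the divergence theorem, the average of $\operatorname{div}b$ over the disc is therefore at least $-2S/h$. Averaging (3) gives $S^2+2S/h\ge\min V$, and so $(S+1/h)^2\ge\min V$. $\square$

### 3.2. A pointer measurement of collective spins

Consider $n$ qubits and signs $\varepsilon_1,\dots,\varepsilon_n\in\{\pm1\}$. Let $X,Y,Z$ be the Pauli matrices along a right-handed orthonormal frame, and let $X_j,Y_j,Z_j$ be their copies on the $j$-th qubit. Define

$$
A=\sum_j\varepsilon_jX_j,\qquad B=\sum_j\varepsilon_jY_j,\qquad C=\sum_jZ_j,\qquad W=A+iB .\tag{4}
$$

The Pauli relations, applied to each qubit, give

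$$
[A,B]=2iC,\qquad e^{itA}Be^{-itA}=B\cos2t-C\sin2t .\tag{5}
$$

The *pointer measurement with variance $v>0$* is the following. Take an auxiliary particle with position $Q$ and momentum $K$, where $[Q,K]=i$. Prepare it with wave function proportional to $e^{-q^2/4v}$, so that $Q$ and $K$ are centred Gaussians with variances $v$ and $1/(4v)$. Apply $U=e^{-iA\otimes K}$ and measure the commuting observables $Q$ and $B$. The two results are the real and imaginary parts of the outcome $\zeta$.

**Lemma 3.2.** *For every state of the qubits,*

$$
\mathbb E|\zeta-\langle W\rangle|^2\le\operatorname{Var}A+\operatorname{Var}B+v+\frac{\langle B\rangle^2+\langle C^2\rangle}{v}.
$$

*Proof.* Since $U^*QU=Q+A$, the real part contributes $\operatorname{Var}A+v$. For the imaginary part, (5) gives

$$
U^*BU-\langle B\rangle=(B-\langle B\rangle)\cos2K-\langle B\rangle(1-\cos2K)-C\sin2K .
$$

We square this and take the expectation in the initial product state of qubits and pointer. The cross terms involving the last summand vanish because they are odd in $K$. The remaining cross term vanishes because $B-\langle B\rangle$ has mean zero. Both $|1-\cos t|$ and $|\sin t|$ are at most $|t|$, and $\langle4K^2\rangle=1/v$. The three squares therefore contribute at most $\operatorname{Var}B$, $\langle B\rangle^2/v$ and $\langle C^2\rangle/v$. $\square$

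## 4. Local formulation in terms of Bloch vectors

### 4.1. The loss function

For large $n$ it is enough to consider classifiers whose outcome is a rank one projection. Indeed, the loss is affine in $\widehat P$, so the risk is unchanged if we replace $\widehat P$ by its spectral projection for $(t,1]$, with $t$ drawn uniformly from $[0,1]$. The outcomes $0$ and $\mathbf 1$ have losses $\frac12(\|\mathbf d\|\pm(\pi_0-\pi_1))$, which by (2) are bounded away from zero near $\theta_0$. The loss of $P_{\theta_0}$ tends to zero as $\theta\to\theta_0$. Replacing $0$ and $\mathbf 1$ by $P_{\theta_0}$ thus cannot increase the risk anywhere in a fixed small neighbourhood of $\theta_0$.

If $\widehat P$ is a rank one projection with Bloch vector $\hat{\mathbf p}$, then (1) becomes

$$
R_\theta(\widehat M_n)=\tfrac12\,\mathbb E_\theta\,\mathbf d\cdot(\mathbf p-\hat{\mathbf p})=\frac{\|\mathbf d\|}{4}\,\mathbb E_\theta\|\hat{\mathbf p}-\mathbf p\|^2 .\tag{6}
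$$

We also need the first order Taylor expansion of $\mathbf d\mapsto\mathbf d/\|\mathbf d\|$ around a reference vector $\tilde{\mathbf d}$. With $\mathbf d_\perp$ the component of $\mathbf d$ orthogonal to $\tilde{\mathbf d}$, it reads

$$
\mathbf p=\frac{\tilde{\mathbf d}+\mathbf d_\perp}{\|\tilde{\mathbf d}\|}+O(\|\mathbf d-\tilde{\mathbf d}\|^2),\tag{7}
$$

uniformly when $\|\tilde{\mathbf d}\|$ is bounded away from zero.

### 4.2. The training set

Complete a unit vector $\mathbf e$ to a right-handed orthonormal frame $(\mathbf e_1,\mathbf e_2,\mathbf e)$. We identify the plane orthogonal to $\mathbf e$ with $\mathbb C$, so that the projection of a vector $\mathbf x$ onto it is $\mathbf x_\perp=\mathbf x\cdot\mathbf e_1+i\,\mathbf x\cdot\mathbf e_2$.

Use this frame in (4), with $\varepsilon_j=1$ on the copies of $\rho$ and $\varepsilon_j=-1$ on the copies of $\sigma$. Means and variances add in the product state $\tau_\theta$, so

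$$
\begin{gathered}
\langle W\rangle=n\,\mathbf d_\perp+O(1),\qquad \langle C\rangle=n\,\mathbf m\cdot\mathbf e+O(1),\qquad \operatorname{Var}C\le n,\\
\operatorname{Var}A+\operatorname{Var}B=n\,G(\theta,\mathbf e)+O(1),
\end{gathered}\tag{8}
$$

where

$$
G(\theta,\mathbf e)=2-\pi_0|\mathbf r_\perp|^2-\pi_1|\mathbf s_\perp|^2 .
$$

The $O(1)$ terms come only from rounding $n_0$ and $n_1$. The optimal risk will be expressed through

$$
H(\theta)=G(\theta,\mathbf p)+2|\mathbf m\cdot\mathbf p|,\tag{9}
$$

which is continuous wherever $\mathbf d\ne0$.

## 5. Optimal classifier

We show first that no classifier can improve on the constant $H(\theta_0)/(4\|\mathbf d_0\|)$, and then that the pointer measurement attains it.

*The lower bound.* Take $\mathbf e=\pm\mathbf p_0$, with the sign chosen so that $\mathbf m_0\cdot\mathbf e\ge0$. We apply Lemma 3.1 to $\omega=\tau_{\theta_0}$ and the operator $W$ of Section 4.2. With $g_z=e^{z(X-iY)}$ we have

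$$
e^{zW^*}=g_z^{\otimes n_0}\otimes g_{-z}^{\otimes n_1}.
$$

Hence $\omega_z=\tau_{\theta(z)}$, where $\theta(z)$ describes the two qubit states proportional to $g_z\rho_0g_z^*$ and $g_{-z}\sigma_0g_{-z}^*$. The map $z\mapsto\theta(z)$ is smooth and does not depend on $n$, so there is $L>0$ with $\|\theta(z)-\theta_0\|\le L|z|$ for $|z|\le1$. Put

$$
h=\min(\delta_n/L,\;n^{-1/3}).
$$

Then $1/h=o(\sqrt n)$, and $\|\theta(z)-\theta_0\|\le\delta_n$ on the disc $|z|\le h$. By (5) and (8), uniformly on this disc,

$$
V(z)=\operatorname{Var}A+\operatorname{Var}B+2\langle C\rangle=n\,(H(\theta_0)+o(1)).
$$

By (8), and (7) with $\tilde{\mathbf d}=\mathbf d_0$, we also have $w(z)=n\|\mathbf d_0\|\,\mathbf p_\perp+O(n^{1/3})$, where $\mathbf p$ is the Helstrom vector at $\theta(z)$.

Given any classifier with outcome $\hat{\mathbf p}$, set $\zeta=n\|\mathbf d_0\|\,\hat{\mathbf p}_\perp$. This outcome is bounded, and

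$$
|\zeta-w(z)|\le n\|\mathbf d_0\|\,\|\hat{\mathbf p}-\mathbf p\|+O(n^{1/3}).
$$

Lemma 3.1 and the triangle inequality in $L^2$ now give

$$
n\|\mathbf d_0\|\max_{|z|\le h}\big(\mathbb E_{\theta(z)}\|\hat{\mathbf p}-\mathbf p\|^2\big)^{1/2}\ge\sqrt{nH(\theta_0)}-o(\sqrt n),
$$

with a remainder which does not depend on the classifier. Substituting in (6), we obtain

$$
\liminf_{n\to\infty}\,\inf_{\widehat M_n}R^{(l)}_{max}(\widehat M_n;\theta_0)\ge\frac{H(\theta_0)}{4\|\mathbf d_0\|}.\tag{10}
$$

*The upper bound.* The following classifier does not use $\theta_0$. All estimates are uniform for $\theta$ in any compact set on which (2) holds.

Fix $0<\kappa<1/3$ and put $\eta=n^{-1/3}$. Set aside $k=\lceil n^{1-\kappa}\rceil$ systems, divided between the labels in the ratio $\pi_0:\pi_1$ up to rounding. For each label, measure each of the three Pauli matrices on a third of these systems. The six averages form an estimate $\tilde\theta$, with associated vectors $\tilde{\mathbf d}$ and $\tilde{\mathbf m}$.

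Hoeffding's inequality [21] says that an average of $\ell$ independent $\pm1$ variables deviates from its mean by more than $t$ with probability at most $2e^{-\ell t^2/2}$. Thus, for some $c>0$ depending only on the priors,

$$
\mathbb P(\|\tilde\theta-\theta\|>\eta)\le12\,e^{-ck\eta^2}=o(1/n).\tag{11}
$$

Since the loss is at most one, this event contributes $o(1/n)$ to the risk.

The other $N=n-k$ qubits form an independent training set, to which (8) applies with $N$ in place of $n$. If $\tilde{\mathbf d}=0$, output an arbitrary rank one projection. Otherwise perform the pointer measurement on these qubits with

$$
\mathbf e=\tilde{\mathbf d}/\|\tilde{\mathbf d}\|,\qquad v=N(|\tilde{\mathbf m}\cdot\mathbf e|+3\eta).\tag{12}
$$

Regard its outcome $\zeta$ as a vector orthogonal to $\tilde{\mathbf d}$, and output the projection with Bloch vector

$$
\hat{\mathbf p}=\frac{\mathbf q}{\|\mathbf q\|},\qquad \mathbf q=\frac{\tilde{\mathbf d}+\zeta/N}{\|\tilde{\mathbf d}\|}.\tag{13}
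$$

To compute the risk, condition on a value of $\tilde\theta$ with $\|\tilde\theta-\theta\|\le\eta$. Then $\|\tilde{\mathbf d}-\mathbf d\|\le\eta$ and $\|\tilde{\mathbf m}-\mathbf m\|\le\eta$. In particular $|\mathbf d_\perp|\le\eta$ and $\|\mathbf e-\mathbf p\|=O(\eta)$. By (8), for large $n$,

$$
|\langle B\rangle|+\langle C^2\rangle^{1/2}\le N\eta+N(|\tilde{\mathbf m}\cdot\mathbf e|+\eta)+O(\sqrt N)\le v .
$$

The right side of Lemma 3.2 is therefore at most $NG(\theta,\mathbf e)+2v+O(1)$. As $\langle W\rangle=N\mathbf d_\perp+O(1)$, it follows that

$$
\mathbb E\big[\,|\zeta-N\mathbf d_\perp|^2\,\big|\,\tilde\theta\,\big]\le N\,(H(\theta)+o(1)).\tag{14}
$$

Since $\|\mathbf q\|\ge1$, normalising $\mathbf q$ cannot move it away from the unit vector $\mathbf p$:

$$
\|\mathbf q-\mathbf p\|^2-\|\hat{\mathbf p}-\mathbf p\|^2=(\|\mathbf q\|-1)(\|\mathbf q\|+1-2\,\hat{\mathbf p}\cdot\mathbf p)\ge0 .
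$$

Together with (7), this gives

$$
\|\hat{\mathbf p}-\mathbf p\|\le\frac{|\zeta-N\mathbf d_\perp|}{N\|\tilde{\mathbf d}\|}+O(\eta^2).\tag{15}
$$

Here $\eta^2=o(n^{-1/2})$ and $N/n\to1$. Combining (6), (11), (14) and (15), we get

$$
nR_\theta(\widehat M_n)\le\frac{H(\theta)}{4\|\mathbf d\|}+o(1).\tag{16}
$$

The right side is continuous at $\theta_0$ up to a uniform $o(1)$, and $\delta_n\to0$, so (16) matches (10).

*The constant.* It remains to write $H(\theta_0)$ in the notation of [2]. For $\mathbf e=\mathbf p_0$ we have $\mathbf d_{0\perp}=0$, that is, $\pi_0\mathbf r_{0\perp}=\pi_1\mathbf s_{0\perp}$. Hence there is a unit vector $\mathbf l_0$ orthogonal to $\mathbf p_0$ such that

$$
\mathbf r_0=r_0(\cos\varphi_0\,\mathbf l_0+\sin\varphi_0\,\mathbf p_0),\qquad
\mathbf s_0=s_0(\cos\varphi_1\,\mathbf l_0-\sin\varphi_1\,\mathbf p_0).
$$

Here $r_0,s_0$ are the lengths of the vectors, and the angles are measured from $\mathbf l_0$ in opposite senses, as in the formulas of [2]. Using $\pi_0r_0\cos\varphi_0=\pi_1s_0\cos\varphi_1$ and $\pi_0+\pi_1=1$, we find

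$$
G(\theta_0,\mathbf p_0)=2-r_0s_0\cos\varphi_0\cos\varphi_1,\qquad
\mathbf m_0\cdot\mathbf p_0=\pi_0r_0\sin\varphi_0-\pi_1s_0\sin\varphi_1 .
$$

We have proved the following.

**Theorem 5.1.** *Let the priors $\pi_0,\pi_1$ be known, and let $\rho_0,\sigma_0$ be any qubit states satisfying (2). Then*

$$
R^{(l)}_{minmax}(\rho_0,\sigma_0)=\frac{2+2\,|\pi_0r_0\sin\varphi_0-\pi_1s_0\sin\varphi_1|-r_0s_0\cos\varphi_0\cos\varphi_1}{4\|\mathbf d_0\|},\tag{17}
$$

*and the upper limit in Definition 2.1 is a limit. For any $0<\kappa<1/3$, the following classifier is locally asymptotically minimax at all such pairs simultaneously:*

1. *estimate both states roughly by Pauli measurements on $\lceil n^{1-\kappa}\rceil$ systems;*
2. *couple the collective spin $A$ of the remaining systems to a Gaussian pointer, with frame and variance given by (12);*
3. *measure the pointer position and the collective spin $B$, and output the projection with Bloch vector (13).*

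### 5.1. The classifier based on Gaussian channels

The optimal classifier described in [2] has different second and third steps. It sends the remaining qubits through the LAN channels $T_n$ and makes a heterodyne type measurement on the output. We now check that it too attains (17). The channels appear here because they are part of the definition of that classifier. Theorem 5.1 does not depend on this subsection.

The channels are those of [3, Theorem 3.1], which in Bloch coordinates says the following. Let the length $\tilde r$ of $\tilde{\mathbf r}$ lie in a compact subset of $(0,1)$, and let $0<\gamma<1/4$ and $\gamma'>0$. There are channels $T_\ell$, depending on $\tilde{\mathbf r}$, such that for $\mathbf r=\tilde{\mathbf r}+\mathbf u/\sqrt\ell$ with $\|\mathbf u\|\le\ell^\gamma$, the state $T_\ell(\rho^{\otimes\ell})$ is uniformly within $O(\ell^{-1/4+\gamma+\gamma'})$, in trace norm, of a Gaussian state. That state is the product of a displaced thermal state, whose quadratures $Q',K'$ have variance $1/(2\tilde r)$, and a classical normal variable $X'$ of variance $1-\tilde r^2$. In a right-handed frame $(\mathbf a_1,\mathbf a_2,\mathbf a_3)$ with $\mathbf a_3=\tilde{\mathbf r}/\tilde r$, the vector

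$$
\mathbf F=\sqrt{2\tilde r}\,(Q'\mathbf a_1+K'\mathbf a_2)+X'\mathbf a_3
$$

has mean $\mathbf u+O(\ell^{2\gamma-1/2})$. This last remainder arises because [3] uses rotation angles and an eigenvalue as coordinates.

For unit vectors $\mathbf a,\mathbf b$, the definition of $\mathbf F$ gives

$$
\operatorname{Var}(\mathbf a\cdot\mathbf F)=1-(\mathbf a\cdot\tilde{\mathbf r})^2,\qquad
[\mathbf a\cdot\mathbf F,\mathbf b\cdot\mathbf F]=2i\,(\mathbf a\times\mathbf b)\cdot\tilde{\mathbf r}.\tag{18}
$$

Assume $0<r_0,s_0<1$, so that the channels are defined near $\theta_0$. Choose $0<\kappa/2<\gamma<1/12$ and put $\eta=n^{-1/2+\gamma}$. Then (11) and $\eta^2=o(n^{-1/2})$ still hold, and we again condition on $\tilde\theta$ with $\|\tilde\theta-\theta\|\le\eta$.

Apply the channels to the two groups of remaining qubits, and let $\mathbf F^{(0)},\mathbf F^{(1)}$ be the corresponding vectors. The observables measured in [2], written there as $\hat z_l^{(c)}+Q^{(l)}$ and $Q^{(k)}$, are the two components of

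$$
\sqrt{\pi_0}\,\mathbf F^{(0)}-\sqrt{\pi_1}\,\mathbf F^{(1)}
$$

orthogonal to $\mathbf e=\tilde{\mathbf d}/\|\tilde{\mathbf d}\|$. In the Gaussian state they have mean $\sqrt N\,\mathbf d_\perp+o(1)$. By (18), their variances sum to $G(\tilde\theta,\mathbf e)$ and their commutator is $\pm i\lambda$, where $\lambda=2|\tilde{\mathbf m}\cdot\mathbf e|$.

The heterodyne measurement makes them commute by adding $\sqrt\lambda$ times the two quadratures of a vacuum mode, with the appropriate sign. This adds $\lambda$ to the total variance. Its outcome $\xi$ therefore satisfies, in the Gaussian state,

$$
\mathbb E|\xi-\sqrt N\,\mathbf d_\perp|^2=H(\tilde\theta)+o(1).
$$

As in [2], the estimate is restricted to the local region: we project $\xi$ onto the disc of radius $n^\gamma$. This disc contains $\sqrt N\,\mathbf d_\perp$, so the squared error does not increase, and it is now at most $4n^{2\gamma}$. Replacing the Gaussian state by the actual output of the channels changes its expectation by $O(n^{3\gamma+\gamma'-1/4})$, which is $o(1)$ for small $\gamma'$.

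Hence $\zeta=\sqrt N\,\xi$ satisfies (14), and the projection (13) satisfies (16) near $\theta_0$. By (10), this classifier is also locally asymptotically minimax.

## 6. Conclusions

We have derived the optimal excess risk for classifying two unknown qubit states from the first two moments of three collective spin operators. The term $G$ in (9) is the intrinsic variance of $A$ and $B$, and the term $2|\mathbf m\cdot\mathbf p|$ is the cost of their non-commutativity. In the lower bound this cost is the commutator contained in $WW^*$. In the upper bound it is, to leading order, the minimum over $v$ of the pointer noise $v$ plus the back-action $\langle C\rangle^2/v$.

The proof of Theorem 5.1 never inverts a density matrix or divides by $r_0$ or $s_0$, which is why pure and maximally mixed states need no separate treatment. Moreover, the tilt preserves the ranks of both states, so the constant at a pair of pure states does not improve if purity is known in advance. Finally, the optimal classifier needs only one collective operation, the coupling to the pointer, since $B$ can be measured one qubit at a time.
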